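# Student Specialization by a Choice of Signs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU student with a small gradient on low-dimensional data must imitate its teacher node by node, in the directions that the data explore. This is the main theorem of Yang et al. (2021), who prove it with a case analysis and a comparison of volumes. We give a self-contained proof of about half a page. Maximizing a quadratic function of signs, as in Bang's solution of the plank problem, selects a point on the boundary of the teacher node. A second difference at that point then finds the matching student node. The bound also improves: the factor $\frac{10}{r}\sqrt{d'/2\pi}$ for a subspace of dimension $d'$ becomes $4/r$. We state the hypotheses that the original proof uses implicitly, and show by examples that they cannot be dropped.

## 1 Introduction

In the teacher-student setting, one network supplies the labels on which another is trained. A student node is *specialized* when its weight is nearly parallel to that of a teacher node. Yang et al. (2021) connect specialization with robustness: low-rank data force alignment only inside the data subspace, and the other directions may leave room for adversarial examples.

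Their main result (Theorem 2 there) makes this quantitative. Suppose that the gradient is at most $\epsilon$ on the data, and that a student node $k$ observes a teacher node $j$. After projection to a subspace $\mathcal U$, some student weight then makes an angle $\theta$ with the weight of $j$ such that

$$\sin\theta\le M K\epsilon/|\alpha_{jk}|,\qquad M=\mathcal O(1/r).$$

Here $K$ counts the hidden nodes, $\alpha_{jk}$ is the inner product of the fan-out weights, and $r$ is the radius of a ball of data on the teacher's boundary in $\mathcal U$.

The main task in the proof is to find a point of that ball that is far from the other boundaries. The original argument goes by contradiction. It separates nodes of different direction from nodes of different bias. It bounds the volume of a slab around each boundary of the first kind, and excludes the second kind by another estimate. It then compares the volumes of balls in consecutive dimensions.

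In this paper we write the point down, as a signed sum of at most $K$ vectors of length $r/K$. **(1)** One inequality treats all nodes at once. No volumes, case analysis or separate bias estimate are needed, and no outside result is invoked. **(2)** The same inequality gives $M=4/r$, independent of the dimension. **(3)** The argument is valid at $\epsilon=0$, so exact specialization needs no separate theory.

## 2 Related Works

**Student specialization.** Tian (2020) introduced observers and proved specialization for full-rank data, both at zero gradient and at small gradient on finite samples. Yang et al. (2021) treated low-rank data. Theirs is the closest work, and we know of no other proof of their quantitative theorem. We keep the three-point test of their Lemma 4, and replace the construction of the test point, which occupies their Lemmas 2 and 3. The related question of when close ReLU networks admit close parameters is studied by Berner et al. (2019).

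**Plank problems.** Avoiding a family of slabs by maximizing over signed sums of their normals is the idea of Bang (1951). It also underlies the theorem of Ball (1991). The sign-reversal computation below is the standard proof of Bang's lemma; see, for example, Lemma 3 of Bakaev and Polyanskii (2026). Our contribution is to run it inside the teacher's boundary, where the clearance it gives from each other boundary is proportional to the sine that we want to bound.

## 3 Specialization on a Subspace

### 3.1 Networks and assumptions

**Notation.** Let $T$ and $S$ be disjoint index sets for the teacher and student nodes, and let $K=|T|+|S|$. Node $i$ has pre-activation $\ell_i(x)=w_i\cdot x+b_i$ on $\mathbb R^d$ and fan-out weight $v_i\in\mathbb R^C$. With $\sigma(t)=\max(t,0)$, the networks are

$$f^*(x)=\sum_{i\in T}v_i\,\sigma(\ell_i(x)),\qquad f(x)=\sum_{i\in S}v_i\,\sigma(\ell_i(x)).$$

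Constant output biases would change nothing below. Put $E_i=\{\ell_i\ge0\}$ and $\partial E_i=\{\ell_i=0\}$. For the loss $\frac12\|f^*-f\|^2$, the backpropagated gradient at a student node $k$ is, up to sign,

$$g_{1,k}(x)=\mathbf 1[x\in E_k]\;v_k\cdot\big(f^*(x)-f(x)\big).\tag{1}$$

We write $\|g_1\|_\infty\le\epsilon$ when $|g_{1,k}(x)|\le\epsilon$ for all $k\in S$ and all $x$ in the data region $R$.

Fix a linear or affine subspace $\mathcal U$, and let $p_i$ be the orthogonal projection of $w_i$ onto its space of directions. When $p_i,p_j\neq0$, let $\theta_{ij}$ be their angle. Set

$$\alpha_{jk}=\|p_j\|\;v_j\cdot v_k .$$

Yang et al. work with unit projected weights, for which this is their $\alpha_{jk}$.

**Definition 1 (Observation).** Let $p_j\ne0$ and $n=p_j/\|p_j\|$. A student node $k\neq j$ *observes $j$ with radius $r>0$ and margin $\tau>0$* if the hyperplane $\mathcal U\cap\partial E_j$ of $\mathcal U$ contains a closed ball $D$ of radius $r$ with

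$$D\subseteq E_k,\qquad D+[-\tau,\tau]\,n\subseteq R .$$

For a node $i$ with $p_i\ne0$, let $\Delta_i$ be the distance from $D$ to $\mathcal U\cap\partial E_i$.

This measures the usual notion of observation. If $R\cap\mathcal U$ is open in $\mathcal U$ and meets $E_k\cap\partial E_j$, then such $D$ and $\tau$ exist, because a half-space contains small balls arbitrarily near each of its points.

An observer that is active on an inscribed ball of $\mathcal U\cap R\cap\partial E_j$ sees the full inscribed radius. An observer that is merely active at its center is active on a half-ball, and so sees at least half of that radius.

### 3.2 Exact and approximate specialization

At zero gradient, the teacher's boundary is recovered inside the data subspace.

**Theorem 1 (Exact specialization).** *Let $R$ be an open subset of $\mathcal U$, and let $g_1=0$ on $R$. Let $j$ be a teacher node whose boundary in $\mathcal U$ is shared by no other teacher node. Suppose a student node $k$ has $R\cap E_k\cap\partial E_j\ne\emptyset$ and $\alpha_{jk}\neq0$. Then some student node $k'$ satisfies $\ell_{k'}=\lambda\ell_j$ on $\mathcal U$ with $\lambda\ne0$. In particular, $p_{k'}=\lambda p_j$.*

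The proof is in Appendix A.2. The main theorem allows a nonzero gradient and an arbitrary subspace.

**Theorem 2 (Approximate specialization).** *Let $\|g_1\|_\infty\le\epsilon$. Suppose a student node $k$ observes a teacher node $j$ with radius $r$ and margin $\tau$, and $\alpha_{jk}\ne0$. Put $q=4\epsilon/|\alpha_{jk}|$.*

**(a)** *Suppose that $q<\tau$, and that no other teacher node $i$ has both $\sin\theta_{ij}\le Kq/r$ and $\Delta_i\le q$. Then some student node $k'$ satisfies*

$$\sin\theta_{jk'}\le\frac4r\cdot\frac{K\epsilon}{|\alpha_{jk}|},\qquad \Delta_{k'}\le\frac{4\epsilon}{|\alpha_{jk}|}.$$

**(b)** *Suppose only that no other teacher node has the same boundary as $j$ in $\mathcal U$, and that some student node has a nonzero projected weight. Then, whatever the size of $\epsilon$, some student node $k'$ satisfies*

$$\sin\theta_{jk'}\le\frac4{\gamma r}\cdot\frac{K\epsilon}{|\alpha_{jk}|},$$

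*where the constant*

$$\gamma=\min\Big\{1,\ \frac\tau r,\ \min_{i\in T\setminus\{j\},\ p_i\ne0}\max\Big(\sin\theta_{ij},\frac{\Delta_i}r\Big)\Big\}>0$$

*depends only on the teacher, $\mathcal U$, $D$ and $\tau$.*

The proof is in Appendices A.1 and A.3. Part (a) covers the situations handled by the original proof, with a constant free of the dimension (Section 4). Part (b) has the form of the original statement, with no restriction on $\epsilon$. In both, the bound is strong when the data extend far along $\mathcal U$ and weak when they do not.

Read in the other direction, the estimate says that a student node aligned with no other node has a small fan-out weight.

**Corollary 1 (Unspecialized nodes).** *Let $\|g_1\|_\infty\le\epsilon$. Let $j$ be a student node with $\|p_j\|=1$ and $\sin\theta_{ij}\ge c_0>0$ for every other node $i$ with $p_i\ne0$. Suppose that student nodes $k_1,\dots,k_C$ observe $j$ with radius $r$ and margin at least $c_0r/K$, and that $Q=[v_{k_1},\dots,v_{k_C}]$ is invertible. Then*

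$$\|v_j\|_\infty\le\|Q^{-1}\|_1\cdot\frac4r\cdot\frac{K\epsilon}{c_0},$$

*where the matrix norm $\|\cdot\|_1$ is the largest absolute column sum.*

The proof is in Appendix A.4. The original corollary is printed with the Euclidean norm on the left, but its proof also bounds the maximum norm.

## 4 Why Are the Hypotheses Needed?

The theorem of Yang et al. is printed in abbreviated form. It uses $r_0$, the inscribed radius of $\mathcal U\cap R\cap\partial E_j$, and leaves four conditions to the proof. We locate each condition in that proof and show that the statement fails without it.

In all examples $\mathcal U=\mathbb R^2$, $C=1$, node $j$ has boundary $x_2=0$, and $\eta>0$ is small. We use the student

$$Z(x)=\sigma(x_1+2)-2\sigma(x_1+3)+\sigma(x_1+4),$$

with its first node as observer. On $(-1,1)^2$ all three nodes are active and $Z=0$.

**Margin.** Their Lemma 4 keeps only points whose $5\epsilon/|\alpha_{jk}|$-neighborhood lies in the region. We need only a margin greater than $4\epsilon/|\alpha_{jk}|$, in the normal direction. For an example with too small a margin, take $R=(-1,1)\times(-\eta,\eta)$, $f^*=\sigma(x_2)$ and $f=Z$.

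**Teacher separation.** Their Lemma 4 produces some other node, which may belong to the teacher, as the proof of their Corollary 1 notes. Tian (2020) assumes separation explicitly. For an example without it, take $R=(-1,1)^2$, $f^*=\sigma(x_2)-\sigma(x_2-\eta)$ and $f=Z$.

**Observed radius.** By (1), the hypothesis of their Lemma 4 is available only on $R\cap E_k$, so the radius must be measured there. For an example where little of the boundary is observed, take $R=\{|x_1|+|x_2|<1\}$, $f^*=\sigma(x_2)$ and $f=\sigma(x_1-1+\eta)$.

**Normalization.** Their Lemma 4 requires unit weights in $\mathcal U$, which accounts for our factor $\|p_j\|$. For an example without it, take $R=(-1,1)^2$, $f^*=\sigma(\eta x_2)$ and $f=Z$.

In each example $r_0=1$, $v_j\cdot v_k=1$, $K\le5$ and $\|g_1\|_\infty\le2\eta$. Yet every student weight is perpendicular to $w_j$. Letting $\eta\to0$ rules out a bound of the stated form in terms of these quantities alone. The first two examples also show that the factor $1/\gamma$ in Theorem 2(b) cannot be removed.

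*Remark.* The original Theorem 1 asserts $\lambda>0$, but only $\lambda\ne0$ holds in general. On $(-1,1)^2$, the student $\sigma(-x_2)+\sigma(x_1+x_2+3)-\sigma(x_1+3)$ equals the teacher $\sigma(x_2)$, and its only aligned node has $\lambda=-1$. Theorem 2 concerns the sine and is unaffected.

## 5 Conclusion and Future Work

Specialization on a subspace follows from one choice of signs and the gradient at three collinear points. The dimension factor in the earlier bound came from the use of volumes and disappears with them. We leave open whether the linear dependence on $K$ is optimal.

## A Proofs

### A.1 Lemma 1

This lemma contains the whole argument.

**Lemma 1 (Every observed node has a neighbor).** *Let $\|g_1\|_\infty\le\epsilon$. Suppose a student node $k$ observes a teacher or student node $j$ with radius $r$ and margin $\tau$. If $\alpha_{jk}\ne0$ and $q=4\epsilon/|\alpha_{jk}|<\tau$, then some node $i\ne j$ has $p_i\ne0$,*

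$$\sin\theta_{ij}\le Kq/r\qquad\text{and}\qquad\Delta_i\le q .$$

*Proof.* Move the origin to the center of $D$, so that $\ell_i(x)=p_i\cdot x+b_i$ on $\mathcal U$ and $b_j=0$. Write $p_i=c_in+a_i$ with $a_i\perp n$, and put $\delta=r/K$.

**Choosing the point.** Give a sign $s_i=\pm1$ to each node with $a_i\ne0$. Summing over these nodes, set

$$x=\delta\sum_i s_i\frac{a_i}{\|a_i\|},\qquad \Phi=\|x\|^2+2\delta\sum_i s_i\frac{b_i}{\|a_i\|}.$$

Fix signs that maximize $\Phi$. We have $x\in\mathcal U$, $x\perp n$ and $\|x\|\le r$, so $x\in D$ and $\ell_i(x)=a_i\cdot x+b_i$. Reversing $s_i$ changes $\Phi$ by

$$4\delta^2-4\delta s_i\,\frac{a_i\cdot x+b_i}{\|a_i\|},$$

which cannot be positive. Therefore

$$|\ell_i(x)|\ge\delta\|a_i\|.\tag{2}$$

This inequality is trivial when $a_i=0$, so it holds for every node.

**Crossing the boundary.** Let $t$ be the largest number in $[0,\tau]$ such that

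$$t|c_i|\le|\ell_i(x)|\qquad\text{for all }i\ne j.\tag{3}$$

The segment $x+[-t,t]\,n$ lies in $R$. By (3), no $\ell_i$ with $i\ne j$ changes sign on it, so each such $\sigma(\ell_i)$ is affine there. Since $\ell_k(x)\ge0$, (3) also shows that the segment lies in $E_k$. By (1), the function $h=v_k\cdot(f^*-f)$ satisfies $|h|\le\epsilon$ on the segment. Only node $j$ contributes to its second difference, so

$$|\alpha_{jk}|\,t=|h(x+tn)-2h(x)+h(x-tn)|\le4\epsilon .$$

Thus $t\le q<\tau$. By maximality of $t$, some $i\ne j$ has $c_i\ne0$ and $t|c_i|=|\ell_i(x)|$. Its boundary contains one of the points $x\pm tn$, so $\Delta_i\le q$. Finally, by (2),

$$\sin\theta_{ij}=\frac{\|a_i\|}{\|p_i\|}\le\frac{|\ell_i(x)|}{\delta\,|c_i|}=\frac t\delta\le\frac{Kq}r.\qquad\square$$

### A.2 Theorem 1

*Proof.* As noted after Definition 1, $k$ observes $j$ with some positive radius and margin. Lemma 1 with $\epsilon=0$ gives a node $i\neq j$ with $\sin\theta_{ij}=\Delta_i=0$. The two boundaries are parallel hyperplanes of $\mathcal U$ at distance zero, so they coincide. Hence $\ell_i=\lambda\ell_j$ on $\mathcal U$ with $\lambda\ne0$. By hypothesis, $i$ is not a teacher node. $\square$

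### A.3 Theorem 2

*Proof.* (a) By hypothesis, the node given by Lemma 1 is not a teacher node.

(b) As in A.2, $\sin\theta_{ij}=\Delta_i=0$ would force equal boundaries, so $\gamma>0$. The claimed bound is $Kq/(\gamma r)$. If it is at least $1$, any student node with a nonzero projected weight satisfies it. Otherwise $q/r\le Kq/r<\gamma$. By the definition of $\gamma$, both hypotheses of (a) then hold, and (a) gives the claim because $\gamma\le1$. $\square$

### A.4 Corollary 1

*Proof.* Suppose $|\alpha_{jk_m}|>4K\epsilon/(c_0r)$ for some $m$. For this observer $q<c_0r/K\le\tau$, so Lemma 1 gives a node with $\sin\theta_{ij}<c_0$, a contradiction. Hence $\|Q^{\top}v_j\|_\infty\le4K\epsilon/(c_0r)$. The claim follows from $\|v_j\|_\infty\le\|Q^{-1}\|_1\|Q^\top v_j\|_\infty$. $\square$

### A.5 Approximate teachers

The extension in Theorem 3 of Yang et al. follows by their triangle inequality. Let $f'$ be another teacher with $\|f'(x)-f^*(x)\|_\infty\le\epsilon_0$ on $R$. By (1), the gradient computed against $f'$ is at most $\epsilon+\epsilon_0\max_{k\in S}\|v_k\|_1$. Theorem 2 therefore applies to the nodes of $f'$ with this number in place of $\epsilon$.
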